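# Approximating the Co-Activity of Correlated Campaigns in Online Social Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Co-activity, introduced by Mao, Wu, and Du, is the expected strength of the edges that join followers of two opposing campaigns. For given seeds it can be exponentially small, and then direct sampling gives no relative guarantee in polynomial time. We ask whether it can be estimated with relative error under independent cascade diffusion when the two campaigns' coins on an edge are dependent. With arbitrary campaign-specific probabilities, every fixed dependence between the coins makes approximation within $2^{n^{1-\eta}}$ NP-hard on $n$-node networks, for each fixed $\eta\in(0,1)$. Our main result is a fully polynomial randomized approximation scheme (FPRAS) on all directed networks when the campaigns share their coins and one is at least as contagious as the other on every edge. For shared coins and equal probabilities, we also obtain an FPRAS for the probability that $k$ prescribed source–sink pairs are all connected, for every fixed $k$. This extends the recent one-pair FPRAS of Feng, Fu, and Guo.**

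***Index Terms*— Approximate counting, co-activity, echo chamber, network reliability, social network.**

## I. Introduction

One way to weaken an echo chamber is to bring followers of opposing campaigns into contact. Mao, Wu, and Du [1] measure this contact by *co-activity*, the expected weight of the edges with a red follower at one end and a blue follower at the other. Their problem CoAM asks for seeds that maximize it.

We study a question that comes before maximization: how much co-activity do two *given* seed sets produce? For ordinary influence spread, sampling answers the analogous question, because a seed always counts itself. Co-activity has no such floor. If the campaigns start in distant communities, they may meet with exponentially small probability. This causes no difficulty in [1], where any node may be seeded and the optimum is at least the largest edge weight. It matters once the seeds are fixed, or each side can recruit only its own supporters.

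Mao et al. assume that the campaigns spread independently, and they suggest relaxing this assumption. Dependence is natural, since a user who ignores a friend's posts ignores them for both campaigns. Garimella et al. [2] model it by letting the campaigns share their coins. The probability that an edge is co-active then involves two source–sink pairs in the same random digraph.

This differs substantially from the one-pair problem recently solved by Feng, Fu, and Guo [3]. Two directed paths can share arbitrarily many segments, visited in opposite orders, with no way to merge them. Every edge revealed while following the red path may therefore matter to the blue path later. We show that this dependence on the past can be confined to a single path.

Our contributions, all for independent cascade diffusion, are as follows.

1) For every fixed dependence between the coins, co-activity with arbitrary campaign-specific probabilities is NP-hard to approximate within $2^{n^{1-\eta}}$ (Theorem 1).
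2) With shared coins, co-activity has an FPRAS if one campaign is at least as contagious as the other on every edge (Theorems 2 and 3). This includes the correlated setting of [2].
3) For every fixed $k$, directed $k$-pair reliability has an FPRAS (Theorem 4). This is a counting analogue of the theorem of Feldman and Ruhl on directed Steiner networks [4].

Section II reviews related works, and Section III defines the problems. Section IV gives the hardness result and the structural lemmas. Section V presents the algorithms, and Section VI concludes. All proofs are in the Appendix.

## II. Related Works

Influence maximization was formalized by Kempe et al. [5]. Two-campaign objectives on nodes are studied in [2] and [6], and a one-campaign objective on edges in [7]. The algorithms of [1], [6], and [7] use reverse influence sampling [8], whose cost for relative error is inversely proportional to the probability being estimated.

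Closest to our work is network reliability. Two-terminal reliability is #P-hard to compute exactly [9], and its FPRAS for general digraphs [3] is our subroutine. Chen and Liu [10] approximate the probability that two sets are linked by vertex-disjoint paths, with the pairing left free. Here the pairing is prescribed and the paths may overlap. We know of no earlier FPRAS for this event in general digraphs, even for two pairs.

Technically, we borrow several ideas. Paths sharing segments in opposite orders are familiar from minimum-cost Steiner networks [4], [11]. Counting the branchings of consistent shortest paths comes from [12], and bounding a connection event by a sum of products follows [13]. Our estimator is a randomized tree search [14] with resampling similar to [15]. Refining a table of estimates in stages follows [16] and [3]. Boosting a polynomial-factor estimate follows [17], and our treatment of unions follows [18]. The new ingredients are the bound in Lemmas 1 and 2, and the reduction from $k$ pairs to two pairs through Lemma 3.

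## III. Problem Definition

### A. Preliminaries

The input is a digraph $G=(V,E)$ with $n$ nodes and $m\ge1$ edges. Each edge $e$ has a rational activity $a_e\ge0$ and rational probabilities $p^r_e,p^b_e$ for the red and blue campaigns.

An FPRAS has relative error at most $\epsilon$ with probability at least $1-\delta$, in time polynomial in the input length, $1/\epsilon$, and $\log(1/\delta)$. We take $\epsilon,\delta\in(0,1)$. As in [3], arithmetic operations and random draws have unit cost. We use two known facts.

*Fact 1 ([3, Theorem 1]):* There is an FPRAS for the probability $\beta$ that one given node reaches another in a digraph with independently present edges. In particular, with probability $1-\delta$ we can compute a number in $[\beta,2\beta]$.

*Fact 2 (Harris [19]; van den Berg and Kesten [20]):* For increasing events $\mathcal E_1,\dots,\mathcal E_j$ of finitely many independent bits,
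$$\Pr[\mathcal E_1\circ\cdots\circ\mathcal E_j]\le\prod_i\Pr[\mathcal E_i]\le\Pr[\mathcal E_1\cap\cdots\cap\mathcal E_j].$$
Here $\circ$ means that the events are guaranteed by pairwise disjoint sets of 1-bits. We call the first inequality BK and the second Harris.

### B. Propagation Models

A *coupling* is a distribution on $[0,1]^2$ with uniform marginals. Each edge independently draws $(U^r_e,U^b_e)$ from a fixed coupling, and it is *$i$-live* if $U^i_e\le p^i_e$. Each campaign on its own is thus an independent cascade. We distinguish three cases.

1) *Independent:* $U^r_e$ and $U^b_e$ are independent. This is the MCIC model of [1].
2) *Nested:* $U^r_e=U^b_e$ and $p^b_e\le p^r_e$ for every $e$, possibly after exchanging the colors. Every blue-live edge is then red-live.
3) *Identical:* $U^r_e=U^b_e$ and $p^r_e=p^b_e$ for every $e$. The seeds may still differ.

Fact 2 applies to nested campaigns. Give each edge two independent bits with means $p^r_e$ and $p^b_e/p^r_e$, where $0/0=0$. The edge is red-live if the first bit is 1, and blue-live if both are 1.

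### C. Possible-World Semantics

A world specifies the campaigns for which each edge is live. Write $x\to_i y$ if an $i$-live path, possibly of length zero, leads from $x$ to $y$. Paths are always simple. An event is *testable* if membership of a world can be decided in polynomial time.

Given seed sets $S_r,S_b$, a node has color $i$ if some node of $S_i$ reaches it by an $i$-live path. A node may have both colors. As in [1], an edge $(u,v)$ is *co-active* if $u$ is red and $v$ is blue, or $v$ is red and $u$ is blue. Let $A(S_r,S_b)$ be the total activity of the co-active edges.

*Problem 1 (Co-Activity Estimation):* Given $S_r$ and $S_b$, estimate $\mathbb E[A(S_r,S_b)]$ with relative error.

*Problem 2 ($k$-Pair Reliability):* Given a digraph with independently present edges and pairs $(s_1,t_1),\dots,(s_k,t_k)$, estimate with relative error the probability that every $s_i$ reaches $t_i$.

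## IV. Theoretical Analysis

We first establish hardness (Section IV-A). We then bound the two-pair event for nested campaigns (Section IV-B) and reduce many pairs to two (Section IV-C).

### A. Hardness

*Theorem 1:* Fix a coupling other than the independent one, and fix $\eta\in(0,1)$. With arbitrary campaign-specific probabilities, approximating Problem 1 within a factor $2^{n^{1-\eta}}$ is NP-hard under Turing reductions. This holds even with one seed per campaign and one edge of positive activity.

For shared coins, the reduction needs only the probability pairs $(1/2,1/2)$, $(1,0)$, and $(0,1)$. Forbidding either of the last two makes the campaigns nested.

### B. Approximation

Assume that the campaigns are nested. Fix a red sink $t_r$ and a blue source $s_b$. For $x,z\in V$, put
$$\mathcal E(x,z)=\{x\to_r t_r,\ s_b\to_b z\},\qquad R(x,z)=\Pr[\mathcal E(x,z)].$$
To estimate an entry $R(s,t)$, we reveal the world one edge at a time.

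*Definition 1 (Exploration Tree):* A *history* $h$ records the edges revealed so far and their states. Let $K_h$ be the set of nodes reachable from $s$ by revealed red-live edges. The next edge is the first unrevealed edge with tail in $K_h$ or, if there is none, the first unrevealed edge. The histories of positive probability form a tree of depth $m$, in which each history has at most three children.

Conditioning on $h$ gives another nested instance, where the revealed edges have probabilities 0 or 1. Hence
$$\beta_h(x,y)=\Pr[x\to_b y\mid h]$$
can be approximated by Fact 1. Define
$$c_h(x,z)=\begin{cases}\beta_h(z,t),&x\in K_h,\\ \beta_h(z,x)\,\beta_h(x,t),&x\notin K_h,\ z\in K_h,\\ 0,&\text{otherwise.}\end{cases}$$

*Lemma 1:* For every history $h$,
$$\Pr[\mathcal E(s,t)\mid h]\le\sum_{x,z}c_h(x,z)R(x,z).$$

The history enters the right-hand side only through $K_h$ and one-pair probabilities. The two-pair probabilities form a single table with $n^2$ entries. On average, the bound loses only a factor $n^2$.

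*Lemma 2:* For every depth $j$ and all $x,z\in V$,
$$\sum_{h\text{ at depth }j}\Pr[h]\,c_h(x,z)R(x,z)\le R(s,t).$$

### C. From Two Pairs to Many

*Definition 2 (Piece and Skeleton):* A *piece* consists of one or two directed paths, which may overlap. The *skeleton* of a list of pieces is the digraph on the ends of their paths, with an arc from the first node to the last node of each path.

*Lemma 3:* Suppose that $s_i$ reaches $t_i$ in a digraph $H$ for $i=1,\dots,k$. Then $H$ contains at most $44k^2$ pairwise edge-disjoint pieces in whose skeleton every $s_i$ reaches $t_i$.

## V. Algorithms

We first turn upper bounds on conditional probabilities into an unbiased estimator (Section V-A). We then apply it to two pairs (Section V-B) and to $k$ pairs (Section V-C).

### A. Guided Estimator

Consider any tree that reveals the $m$ edges one at a time, and let $F$ be a testable event. A *guide* returns a possibly random number $\phi(h)$ for a history $h$. Algorithm 1 searches the tree and randomly discards unpromising histories.

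**Algorithm 1** Prune($F,\phi,\theta$)

1. Keep the root, with weight $W=1$.
2. For $j=1,\dots,m$:
   - For each child $h'$ of each kept history $h$ of depth $j-1$, compute $w(h')=W(h)\Pr[h'\mid h]$ and $\pi(h')=\min\{1,w(h')\phi(h')/\theta\}$.
   - Independently keep each $h'$ with probability $\pi(h')$. If it is kept, set $W(h')=w(h')/\pi(h')$.
3. Return the total weight $Z$ of the kept leaves that belong to $F$.

*Lemma 4:* Suppose that always $\Pr[F\mid h]\le\phi(h)\le\psi(h)$, where $\psi$ is deterministic and $\sum_h\Pr[h]\psi(h)\le M$ at every depth. Then $\mathbb E[Z]=\Pr[F]$ and $\operatorname{Var}Z\le m\theta\Pr[F]$. The expected number of kept histories other than the root is at most $mM/\theta$.

### B. Two-Phase Approximation

Lemma 1 supplies a guide, but that guide uses the table we want to compute. We break this circle by first allowing additive error. Call $T$ a *$\lambda$-table* if $R+\lambda\le T\le2(R+\lambda)$ in every entry.

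*Lemma 5:* For nested campaigns, suppose we are given a $\lambda$-table with $\lambda>0$, nodes $s,t$, and a testable event $F\subseteq\mathcal E(s,t)$. With probability $1-\delta$, we can estimate $\Pr[F]$ within $\epsilon(R(s,t)+\lambda)$, in time polynomial in the input length, $1/\epsilon$, and $\log(1/\delta)$.

Algorithm 2 refines the table in its first phase and estimates $\Pr[F]$ in its second. Let $p_{\min}$ be the least positive propagation probability, or 1 if there is none.

**Algorithm 2** TwoPair($s_r,t_r,s_b,t_b,F,\epsilon$)

1. If $R(s_r,t_b)=0$, which two graph searches decide, return 0.
2. Set $\lambda=1$ and $T\equiv2$.
3. While $\lambda>p_{\min}^{2n}$:
   - For all $x,z$, compute an estimate $Z(x,z)$ of $R(x,z)$ by Lemma 5 with accuracy $1/12$.
   - Replace $T$ by $\frac65(Z+\lambda/2)$, rounded up to three significant bits, and halve $\lambda$.
4. Return the estimate of $\Pr[F]$ from Lemma 5 with $(s,t)=(s_r,t_b)$ and accuracy $\epsilon/2$.

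*Theorem 2:* For nested campaigns, let $\mathcal E=\{s_r\to_r t_r,\ s_b\to_b t_b\}$, and let $F\subseteq\mathcal E$ be testable. With probability $1-\delta$, Algorithm 2 estimates $\Pr[F]$ within $\epsilon\Pr[\mathcal E]$. Its running time is polynomial in the input length, $1/\epsilon$, and $\log(1/\delta)$.

*Theorem 3:* Problem 1 has an FPRAS for nested campaigns and for independent campaigns.

The independent case is essentially a consequence of [3]. Together with Theorem 1, it shows that independence is the only coupling that admits an FPRAS for all choices of probabilities, unless NP = RP.

A routine greedy argument carries these estimates over to seed selection.

*Corollary 1:* For nested or independent campaigns, suppose that at most $k_r$ red and $k_b$ blue seeds must be chosen from given pools. With probability $1-\delta$, a $(1-1/e-\epsilon)/\min\{k_r,k_b\}$ fraction of the optimal co-activity can be attained in polynomial time, however small the optimum is.

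### C. Any Fixed Number of Pairs

Lemma 3 and Theorem 2 together give a guide for Problem 2.

*Theorem 4:* Let $\mathcal E$ be the event of Problem 2, and let $F\subseteq\mathcal E$ be testable. With probability $1-\delta$, we can estimate $\Pr[F]$ within $\epsilon\Pr[\mathcal E]$. The time is $n^{O(k^2)}$ times a polynomial in the input length, $1/\epsilon$, and $\log(1/\delta)$. In particular, directed $k$-pair reliability has an FPRAS for every fixed $k$.

*Corollary 2:* For identical campaigns and every fixed integer $j\ge1$, there are FPRASs for $\mathbb E[A(S_r,S_b)^j]$ and for the probability that at least $j$ edges are co-active.

## VI. Conclusion

Under independent cascade diffusion, co-activity has an FPRAS for independent or nested campaigns, while any dependent coupling is hard with unrestricted probabilities. The same method approximates directed reliability for any fixed number of pairs.

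Three questions remain. First, our running times have high degree and we report no experiments, so a practical algorithm is still needed. Second, we do not settle equal probabilities with partial positive correlation. Third, we have not treated dependent campaigns in the linear threshold model.

## Appendix: Proofs

### A. Proof of Theorem 1

The distribution function $C$ of the coupling is continuous, because its marginals are uniform, and it is not the product function. Hence there are rationals $\alpha_r,\alpha_b\in(0,1)$ with
$$\gamma=C(\alpha_r,\alpha_b)/(\alpha_r\alpha_b)\ne1.$$
A *cell* is a path of $L$ edges with probabilities $(\alpha_r,\alpha_b)$. A *red connector* is an edge with probabilities $(1,0)$, and a *blue connector* has probabilities $(0,1)$.

Take a 3-CNF formula with $N$ variables and $J$ clauses. Create a cell for each of its $3J$ literal occurrences, and create nodes $r_0,\dots,r_N,b_0,\dots,b_J$.

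For each of the three cells of clause $j$, add blue connectors from $b_{j-1}$ to its start and from its end to $b_j$.

For each variable $i$ and each truth value, build a branch from $r_{i-1}$ to $r_i$ out of cells joined in series by red connectors. If $\gamma>1$, the branch uses the cells of those occurrences of variable $i$ that the value makes true. If $\gamma<1$, it uses those made false. Pad each branch with new cells to exactly $3J$ cells. Every cell lies on exactly one branch.

The seeds are $r_0$ and $b_0$. The only edge of positive activity is $(r_N,b_J)$, with activity 1 and probabilities $(0,0)$. Red cannot reach $b_J$, so the co-activity is $\Pr[r_0\to_r r_N,\ b_0\to_b b_J]$.

The possible red paths correspond to assignments, and the possible blue paths to choices of one occurrence per clause. There are $D=2^N3^J$ pairs of paths. A pair sharing $c$ cells is live with probability $B\gamma^{Lc}$, where $B=\alpha_r^{3JNL}\alpha_b^{JL}$ and $0^0=1$.

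If $\gamma>1$, some pair has $c=J$ exactly when the formula is satisfiable. If $\gamma<1$, the same holds for $c=0$. Put $B^*=B\max\{1,\gamma\}^{LJ}$. Let $\gamma_0=\gamma$ if $\gamma<1$, and $\gamma_0=1/\gamma$ otherwise. The co-activity lies in $[B^*,DB^*]$ for a satisfiable formula, and it is at most $D\gamma_0^LB^*$ otherwise.

Run a factor-$\rho$ approximation on this instance and on the instance of a trivially satisfiable formula with the same $N$ and $J$. The ratio of the two answers is at least $1/(D\rho^2)$ if our formula is satisfiable, and at most $D\rho^2\gamma_0^L$ otherwise.

Choose $L=(N+J)^{\lceil2/\eta\rceil}$. Then $n=O(NJL)=O(L^{1+\eta})$. For $\rho=2^{n^{1-\eta}}$, both $\log\rho$ and $\log D$ are $o(L)$. The two cases are therefore separated for all sufficiently large formulas. ∎

### B. Proof of Lemma 1

Suppose first that the exploration has, at some step, found no unrevealed edge with tail in the reached set. Then $K_h$ is the entire red reach of $s$ in every world consistent with $h$. If $t_r\notin K_h$, the left-hand side is zero. Otherwise it equals $\beta_h(s_b,t)$. This is the term $(x,z)=(t_r,s_b)$, since $R(t_r,s_b)=1$.

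We may therefore assume that every revealed edge has its tail in $K_h$. Let $\mathcal B(x,z)$ be the event that $x\to_r t_r$ and $s_b\to_b z$ using unrevealed edges only. Those edges retain their original distribution, so
$$\Pr[\mathcal B(x,z)\mid h]\le R(x,z).\tag{1}$$

Take a world in $\mathcal E(s,t)$ consistent with $h$. Choose a red path from $s$ to $t_r$, and let $P$ be its part starting at its last node $x_0$ in $K_h$. All edges of $P$ are unrevealed, since a revealed red-live edge has its head in $K_h$. Choose also a blue path $Q$ from $s_b$ to $t$.

If $Q$ avoids $K_h$, its edges are unrevealed and $\mathcal B(x_0,t)$ occurs. This is case (a) below, with $(x,z)=(x_0,t)$.

Otherwise, let $z$ be the first node of $Q$ in $K_h$, and split $Q$ at $z$ into $Q_1Q_2$. The edges of $Q_1$ have tails outside $K_h$, so they are unrevealed. Let $x$ be the last node of $P$ that equals $x_0$ or lies on $Q_2$, and let $P'$ be the part of $P$ starting at $x$.

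No edge of $P'$ has its head on $Q_2$, and $Q_1$ shares no edge with $Q_2$. Thus $P'\cup Q_1$ guarantees $\mathcal B(x,z)$ and is edge-disjoint from $Q_2$. If $x\ne x_0$, split $Q_2$ at $x$. One of the following holds:

(a) $x\in K_h$, and $\{z\to_b t\}\circ\mathcal B(x,z)$ occurs.

(b) $x\notin K_h$, $z\in K_h$, and $\{z\to_b x\}\circ\{x\to_b t\}\circ\mathcal B(x,z)$ occurs.

By BK in the conditioned instance and (1), the event associated with $(x,z)$ has conditional probability at most $c_h(x,z)R(x,z)$. Sum over $(x,z)$. ∎

### C. Proof of Lemma 2

We claim that
$$c_h(x,z)\le\Pr[s\to_r x,\ z\to_b t\mid h].\tag{2}$$
If $x\in K_h$, this is an equality. If $x\notin K_h$ and $z\in K_h$, Harris gives
$$c_h(x,z)\le\Pr[z\to_b x,\ x\to_b t\mid h].$$
The event on the right implies $z\to_b t$. It also implies $s\to_r x$, because $s\to_r z$ and every blue-live edge is red-live. In the remaining case $c_h(x,z)=0$.

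Average (2) over the histories of depth $j$, and apply Harris again:
$$\sum_h\Pr[h]c_h(x,z)R(x,z)\le\Pr[s\to_r x,\ z\to_b t,\ x\to_r t_r,\ s_b\to_b z].$$
The last event is contained in $\mathcal E(s,t)$. ∎

### D. Proof of Lemma 3

Call a piece *consistent* if any two nodes that occur in the same order on both of its paths are joined by the same subpath in both. Single paths are consistent, and passing to subpaths preserves consistency. Give the edges distinct powers of two as lengths. Shortest paths are then unique, so any two of them form a consistent piece.

*Step 1: Cutting a piece.* Let $a$ be a node of a consistent piece. We replace the piece by at most four edge-disjoint consistent pieces such that:

- $a$ is an end of a new path;
- each old path is a concatenation of new paths;
- each new path is used in one of these concatenations.

For a single path, split it at $a$. Otherwise, let the piece be $(P,Q)$ with $a$ on $P$. If no edge of $P$ after $a$ belongs to $Q$, split off the part of $P$ after $a$ as a separate piece.

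In the remaining case, take the first edge of $P$ after $a$ that belongs to $Q$. Let $S$ be the maximal common subpath containing it, and write $P=P_1SP_2$ and $Q=Q_1SQ_2$. If $P_1$ and $Q_1$ shared an edge, consistency would extend $S$ backward. Likewise, $P_2$ and $Q_2$ share no edge. Hence
$$(P_1,Q_2),\qquad(S),\qquad(P_2,Q_1)$$
are edge-disjoint consistent pieces. If $a$ lies on $S$, split $S$ there. Otherwise $a$ lies on $P_1$, and the part of $P_1$ after $a$ shares no edge with $Q$, so we split it off.

Cutting replaces skeleton arcs by walks that cover all the new arcs. It therefore preserves strong connectivity of the skeleton.

*Step 2: Strongly connected digraphs.* Given $c\ge1$ terminals in a strongly connected digraph, we find at most $7c$ edge-disjoint consistent pieces whose skeleton is strongly connected and contains the terminals.

Start with the trivial path at one terminal. Let $U$ be the set of nodes on the current pieces, and let $y$ be the next terminal. Take a shortest path $P$ from $U$ to $y$, starting at $a$, and a shortest path $Q$ from $y$ to $U$, ending at $b$. Both are trivial if $y\in U$. Every edge of $P$ or $Q$ has an end outside $U$, so none belongs to an existing piece.

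Cut a piece containing $a$ at $a$, then cut a piece containing $b$ at $b$, and add $(P,Q)$. The skeleton remains strongly connected and now contains $y$. The number of pieces grows by at most $3+3+1=7$.

*Step 3: General digraphs.* Contract the strong components of $H$ to obtain an acyclic multigraph. Let $P_i$ be its shortest path from the component of $s_i$ to that of $t_i$. By acyclicity and consistency, each nonempty intersection $P_i\cap P_j$ is a single subpath.

Mark a node if it is an end of some $P_i$, or if it has in-degree or out-degree at least two in $\bigcup_iP_i$. Every marked node on $P_i$ is an end of $P_i\cap P_j$ for some $j$, possibly $j=i$. Each $P_i$ thus has at most $2k$ marked nodes. Unmarked nodes of the union have in-degree and out-degree one. The union therefore splits into at most $2k^2$ segments between marked nodes, and these segments share no edges or inner nodes.

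Lift each segment to a path of $H$ from the tail of its first edge to the head of its last, crossing each unmarked component by a path inside it. The lifted paths are edge-disjoint and use no edge inside a marked component. Make each of them a piece.

Apply Step 2 in each marked component. Its terminals are the ends of lifted paths and the nodes $s_i,t_i$ that it contains. There are at most $4k^2+2k\le6k^2$ terminals overall, so we use at most $2k^2+42k^2$ pieces. Following the segments of $P_i$ gives a walk from $s_i$ to $t_i$ in the skeleton. ∎

### E. Proof of Lemma 4

Write $q(h)=\Pr[F\mid h]$, and let $Z_j=\sum W(h)q(h)$ over the kept histories of depth $j$. Then $Z_0=\Pr[F]$ and $Z_m=Z$.

Condition on everything before the pruning coins of round $j$, including that round's guide values. We have $\sum_{h'}w(h')q(h')=Z_{j-1}$. Pruning preserves the expectation of each term, because $\pi=0$ forces $\phi=q=0$. Hence $(Z_j)$ is a martingale.

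A term has positive variance only if $0<\pi<1$. Its variance is then at most
$$w^2q^2/\pi=\theta wq^2/\phi\le\theta wq.$$
The coins are independent, so the conditional variance of $Z_j$ is at most $\theta Z_{j-1}$. Summing over the rounds gives $\operatorname{Var}Z\le m\theta\Pr[F]$.

Set $w(h)=0$ if $h$ is never generated. Induction on depth gives $\mathbb E[w(h)]\le\Pr[h]$. Thus a non-root history $h$ is kept with probability at most $\Pr[h]\psi(h)/\theta$. Sum over all depths. ∎

### F. Proof of Lemma 5

Use the tree of Definition 1. Compute $\hat c_h$ in the same way as $c_h$, replacing each $\beta_h$ by the estimate from Fact 1. Run Algorithm 1 with
$$\phi(h)=\sum_{x,z}\hat c_h(x,z)T(x,z),\qquad\theta=\frac{\epsilon^2T(s,t)}{32m}.$$

First consider an ideal run, in which any estimate outside $[\beta_h,2\beta_h]$ is replaced by $\beta_h$. Then $c_h\le\hat c_h\le4c_h$, and Lemma 1 gives
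$$\Pr[F\mid h]\le\phi(h)\le\psi(h):=8\sum_{x,z}c_h(x,z)(R(x,z)+\lambda).$$
By Lemma 2 and $c_h\le1$, we may take $M=8n^2(R(s,t)+\lambda)\le8n^2T(s,t)$.

Lemma 4 now gives $\operatorname{Var}Z\le\epsilon^2(R(s,t)+\lambda)^2/16$. It also shows that at most $256m^2n^2/\epsilon^2$ non-root histories are kept in expectation. By Chebyshev's inequality, the error exceeds $\epsilon(R(s,t)+\lambda)$ with probability at most $1/16$. By Markov's inequality, more than $4096m^2n^2/\epsilon^2$ such histories are kept with probability at most $1/16$.

Stop the real run and return 0 if it exceeds this limit. It then makes polynomially many calls to Fact 1. Choose their confidence so that all succeed with probability at least $7/8$. The real and ideal runs agree until a call fails or the limit is exceeded. The real run therefore succeeds with probability at least $3/4$. Return the median of $O(\log(1/\delta))$ independent runs. ∎

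### G. Proof of Theorem 2

The constant table 2 is a 1-table. Suppose that $T$ is a $\lambda$-table and that all estimates in the current iteration succeed. In every entry,
$$|Z-R|\le(R+\lambda)/12\le(R+\lambda/2)/6.$$
Hence $\frac65(Z+\lambda/2)$ lies between $R+\lambda/2$ and $\frac75(R+\lambda/2)$. Rounding up costs a factor of at most $5/4$, so the result is a $(\lambda/2)$-table.

If $\Pr[\mathcal E]>0$, there are a red path and a blue path with the required ends, each having fewer than $n$ edges and positive probabilities. Harris gives $\Pr[\mathcal E]\ge p_{\min}^{2n}$. At termination we thus have $\lambda\le\Pr[\mathcal E]$, so the last call has error at most $\epsilon\Pr[\mathcal E]$.

There are $O(n^3\log(2/p_{\min}))$ calls to Lemma 5. Divide the failure probability $\delta$ among them. ∎

### H. Proof of Theorem 3

Suppose the campaigns are nested. Add new nodes $s_r,s_b$, with edges of probabilities $(1,1)$ and activity 0 from $s_i$ to every node of $S_i$. The instance remains nested. An original edge $(u,v)$ is co-active exactly on $\mathcal E_1\cup\mathcal E_2$, where
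$$\mathcal E_1=\{s_r\to_r u,\ s_b\to_b v\},\qquad\mathcal E_2=\{s_r\to_r v,\ s_b\to_b u\}.$$
Use Theorem 2 to estimate $\Pr[\mathcal E_1]$ within $\frac\epsilon2\Pr[\mathcal E_1]$, and $\Pr[\mathcal E_2\setminus\mathcal E_1]$ within $\frac\epsilon2\Pr[\mathcal E_2]$. The sum estimates $\Pr[\mathcal E_1\cup\mathcal E_2]$ with relative error at most $\epsilon$. Multiply by $a_{(u,v)}$ and sum over the edges, allowing failure probability $\delta/(2m)$ per call.

For independent campaigns, take two disjoint copies of $G$ with shared coins. Both campaigns have probabilities $p^r$ in the first copy and $p^b$ in the second. Place the red seeds and red targets in the first copy, and the blue ones in the second. This instance is nested, and $\mathcal E_1,\mathcal E_2$ have the required joint distribution. ∎

### I. Proof of Corollary 1

Assume $k_r\le k_b\le n$. The argument for $k_b\le k_r$ is symmetric. In each world, $A$ is a weighted coverage function of either seed set when the other is fixed. Hence $\sigma=\mathbb E[A]$ is monotone and submodular in each argument, and it vanishes if either argument is empty. For an optimum $(S_r^*,S_b^*)$ of positive value, some $x\in S_r^*$ therefore satisfies $\sigma(\{x\},S_b^*)\ge\sigma(S_r^*,S_b^*)/k_r$.

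For each $x$ in the red pool, run the greedy algorithm [21] on $\sigma(\{x\},\cdot)$, using Theorem 3 with relative error $\epsilon/(4k_b)$. Estimation costs at most an $\epsilon/(2k_b)$ fraction of that subproblem's optimum per step. Greedy thus attains a $1-1/e-\epsilon/2$ fraction of it. Choosing the best estimated result loses at most another factor $1-\epsilon/2$. A union bound covers all calls. ∎

### J. Proof of Theorem 4

Return 0 if $\Pr[\mathcal E]=0$, which $k$ graph searches decide. Put $f=44k^2$. For a quadruple $d=(x,y,x',y')$, let $\mathcal E_d$ be the event that $x$ reaches $y$ and $x'$ reaches $y'$. Let $\mathcal D$ consist of the lists of $f$ quadruples whose arcs $(x,y)$ and $(x',y')$ together connect every $s_i$ to $t_i$. This set has size at most $n^{4f}$ and can be enumerated.

Reveal the edges in a fixed order. For every history $h$,
$$\Pr[\mathcal E\mid h]\le\sum_{(d_1,\dots,d_f)\in\mathcal D}\ \prod_{l=1}^f\Pr[\mathcal E_{d_l}\mid h]\le n^{4f}\Pr[\mathcal E\mid h].\tag{3}$$
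For the first inequality, apply Lemma 3 to the live graph and pad with trivial paths. Then $\mathcal E_{d_1}\circ\cdots\circ\mathcal E_{d_f}$ occurs for some list in $\mathcal D$, and BK applies. For the second, Harris bounds each product by the probability of an intersection contained in $\mathcal E$.

Each factor in (3) is a two-pair probability for identical campaigns in the conditioned instance. Theorem 2, followed by rescaling, gives an overestimate within a factor 2. Substituting these estimates gives a guide with
$$\Pr[\mathcal E\mid h]\le\phi(h)\le\Lambda\Pr[\mathcal E\mid h],\qquad\Lambda=(2n^4)^f.$$

Run Algorithm 1 with $\theta=\epsilon^2\phi(\text{root})/(16m\Lambda)$. Lemma 4 applies with $M=\Lambda\Pr[\mathcal E]$. The variance is at most $\epsilon^2\Pr[\mathcal E]^2/16$, and at most $16m^2\Lambda^2/\epsilon^2$ non-root histories are kept in expectation. Stop at 16 times this number, and handle failed calls and amplification exactly as in the proof of Lemma 5. ∎

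### K. Proof of Corollary 2

Add $s_r,s_b$ as in the proof of Theorem 3. The event that $j$ specified edges are all co-active is a union of $2^j$ events with $2j$ pairs each. The event that at least $j$ edges are co-active is a union of at most $(2m)^j$ such events.

For any such union $\mathcal E_1\cup\cdots\cup\mathcal E_N$, use Theorem 4 to estimate each $\Pr[\mathcal E_i\setminus\bigcup_{l<i}\mathcal E_l]$ within $(\epsilon/N)\Pr[\mathcal E_i]$. The sum has relative error at most $\epsilon$. Finally, expanding $A^j$ writes its expectation as a nonnegative combination of $m^j$ probabilities of the first kind. ∎
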